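# Competing with the Best Additive Classifier under Label Noise and Class Imbalance: A Quasi-Polynomial Algorithm for Product Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive classifiers are often trained on labels that are both corrupted and imbalanced. Tilted sparse additive models were proposed for this situation, but without a guarantee on classification error. This paper gives an algorithm with such a guarantee for arbitrary labels. The $p$ inputs take at most $D$ values each, and their joint law is within a constant factor of the product of its marginals. For any weight $K\ge1$ on the minority class, the algorithm runs in time $(pD)^{\mathrm{poly}(\log(K/\varepsilon)/\kappa)}$. It returns a classifier $\hat h$, not itself additive, whose weighted risk exceeds that of every additive classifier $g$ by at most $\kappa\,\mathbb P(\hat h\ne g)+\varepsilon$. This gives a $(1+O(\kappa))$-approximation, up to $O(\varepsilon)$, to the best balanced error and to both class error rates at once. It also recovers a rare class from instance-dependent label flips mixed with outliers. In the statistical query model, the guarantee requires quasi-polynomial cost.

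## 1. Introduction

Additive models (Hastie & Tibshirani, 1990) describe a response through a sum of univariate functions. For an input $X=(X_1,\dots,X_p)$ and a label $Y\in\{0,1\}$, they give the class

$$\mathcal G=\Big\{g: g(x)=\mathbf 1\Big\{\sum_{j=1}^p f_j(x_j)>0\Big\}\Big\}.$$

This class contains all halfspaces and all sparse additive classifiers. It is usually fitted with a convex surrogate loss (Ravikumar et al., 2009).

Label noise and class imbalance make opposite demands on such a fit. Noise calls for discounting examples with large loss, while imbalance calls for emphasizing them. Wang et al. (2023) address both with tilted sparse additive models (T-SpAM). Following Li et al. (2021), they apply one exponential tilt within each class and another across classes. Their approximation theory concerns regression, and it leaves open the question behind the classification model: *can one compute a classifier nearly as good as the best additive one when labels are noisy and one class is rare?*

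For independent inputs with $D$ values each, polynomial regression reaches excess error $\varepsilon$ in time $(pD)^{\mathrm{poly}(1/\varepsilon)}$ (Kalai et al., 2008; Blais et al., 2010). Resolving a class of mass $\pi$ by this bound requires $\varepsilon<\pi$, so the exponent is polynomial in $1/\pi$.

This paper answers the question for product designs, with an exponent polylogarithmic in $1/\pi$ and $1/\varepsilon$. It makes three contributions.

- *Algorithm design.* The method, called Recombine-and-Refit (RAR), evaluates its current classifier on recombinations of unlabeled inputs. From these values it builds features that approximate every additive classifier much more closely than the current classifier does.
- *Theoretical guarantees.* RAR satisfies a relative excess risk bound for every conditional law of the label. The bound yields near-optimal balanced error, recovery under flips and outliers, and a guarantee for the two-level tilted zero-one risk at every pair of tilts.
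- *Computational limits.* A statistical query lower bound rules out polynomial cost for this guarantee. On the same example, the T-SpAM classification risk with positive tilts is minimized by a constant score.

RAR is a theoretical algorithm. Its exponent is large, its output is not additive, and it does not exploit sparsity.

**Related works:** Table 1 lists the closest results, with OPT denoting the best error in the comparison class. Constant-factor guarantees originate in localization around a current halfspace under continuous designs (Awasthi et al., 2017). Daniely (2015) combined localization with polynomial regression. On the uniform Boolean cube, Chandrasekaran et al. (2025) obtained error $\mathrm{OPT}^{\Omega(1)}+\varepsilon$, since improved to $\widetilde O(\mathrm{OPT})+\varepsilon$ (arXiv:2612.31815). These algorithms are faster than RAR. To my knowledge, no constant-factor guarantee in quasi-polynomial time was available for general product designs, even for halfspaces with equal class weights.

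*Table 1. Comparison of guarantees.*

| Method | Design | Class | Labels | Error | Time |
|---|---|---|---|---|---|
| Blais et al. (2010) | product | additive | arbitrary | $\mathrm{OPT}+\varepsilon$ | $(pD)^{\mathrm{poly}(1/\varepsilon)}$ |
| Daniely (2015) | uniform sphere | homogeneous halfspaces | arbitrary | $(1+\kappa)\mathrm{OPT}+\varepsilon$ | polynomial, fixed $\kappa$ |
| arXiv:2612.31815 | uniform cube | halfspaces | arbitrary | $\widetilde O(\mathrm{OPT})+\varepsilon$ | polynomial |
| Diakonikolas et al. (2022) | Gaussian | halfspaces | flip rates bounded away from $1/2$ | $\mathrm{OPT}+\varepsilon$ | $p^{O(\log(1/\varepsilon))}$ |
| RAR | product | additive | arbitrary, class-weighted | $(1+\kappa)\mathrm{OPT}+\varepsilon$, and (3) | $(pD)^{\mathrm{poly}(\log(K/\varepsilon)/\kappa)}$ |

Several ingredients are borrowed. The random blocks come from Peres's (2004) proof that halfspaces are noise stable, and the tree potential comes from Kearns & Mansour (1999). The fitting step follows Kalai et al. (2008), with one-sided approximation as in Kanade & Thaler (2014). Sampling features from an integral representation follows Rahimi & Recht (2007). The outer loop is modeled on Ekeland's (1974) variational principle. The new step is localization around an arbitrary classifier, using no geometry of the input space.

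## 2. Recombine-and-Refit

Let $X$ take values in $[D]^p$, where $D\ge2$, with law $\rho_{\mathcal X}$. The components $f_j:[D]\to\mathbb R$ in $\mathcal G$ are unrestricted. Let $\mu$ be the product of the marginals of $X$. To sample from $\mu$, take coordinate $j$ from the $j$th of $p$ fresh inputs.

**Definition 2.1.** For $K\ge1$, the weighted risk and the disagreement are

$$\mathcal R_K(h)=K\,\mathbb P(Y=1,h(X)=0)+\mathbb P(Y=0,h(X)=1),\qquad d(h,g)=\mathbb P(h(X)\ne g(X)).$$

The features depend on integers $\ell\ge1$ and $k\ge\max\{2,\sqrt{3\ell}\}$ through

$$m=k^6,\quad \Delta=8\ell m^4,\quad N=\lceil2^\Delta e^{3\ell}\rceil,\quad r=\lceil m\ln(pD)\rceil,\quad M=N^{4r},\quad J=(pD)^2+2\ell. \tag{1}$$

**Definition 2.2 (Tree).** Let $H:[N]^m\to\{0,1\}$. On a box $Q=Q_1\times\dots\times Q_m$ with its uniform measure, put $v=\mathbb EH$ and $H_b(i)=\mathbb E[H(a)\mid a_b=i]$. The box is *flat* if

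$$\mathbb E|H_b(a_b)-v|\le m^{-2}v(1-v)\quad\text{for all }b.$$

Start from $[N]^m$. Split each non-flat box of depth less than $\Delta$ along its first violating side $b$, according to whether $H_b(a_b)>v$. A leaf is *wide* if each of its sides has at least $e^{2\ell}$ elements.

**Definition 2.3 (Move).** A random move $\omega$ consists of:

- blocks $B_1,\dots,B_m$, formed by assigning each coordinate independently and uniformly;
- independent rows $z^1,\dots,z^N\sim\mu$;
- a uniform $a\in[N]^m$, a uniform $b\in[m]$, and a uniform $i\in[N]\setminus\{a_b\}$.

To apply $\omega$ to a point $x$, overwrite block $B_c$ of row $a_c$ by $x_{B_c}$, for each $c$. Call the resulting array $Z$. For $u\in[N]^m$, let $Z[u]$ be the point whose block $B_c$ comes from row $u_c$. Thus $Z[a]=x$.

Given a classifier $h$, build the tree of $H(u)=h(Z[u])$, and let $Q$ be the leaf containing $a$. The move replaces $x_{B_b}$ by $z^i_{B_b}$, giving a point $x'$. Its weight is

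$$w(x,\omega)=\frac{N-1}{|Q_b|}\,\mathbf 1\{i\in Q_b,\ Q\text{ is wide}\}.$$

**Definition 2.4 (Features).** A *path* is a sequence of $r$ independent moves. Applied to $x_0=x$, it produces points $x_1,\dots,x_r$. Let $I$ be the set of coordinates that it never replaces. Its features are

$$x\mapsto\mathbf 1\{x_I=u\}\prod_{j=1}^r w(x_{j-1},\omega_j),\qquad u\in[D]^I.$$

The space $\mathcal V(h)$ is spanned by $h$ and the features of $MJ$ independent paths.

Given $\kappa,\varepsilon\in(0,1/2)$, put $S=\lceil\log_2(2/\varepsilon)\rceil$ and $\beta_\tau=\kappa\tau/S$. Appendix C specifies $\ell$, $k$ and the sample size $n$.

**Algorithm 1 (RAR).** Set $h_0\equiv1$. For $\tau=0,\dots,S-1$:

1. Draw $\mathcal V(h_\tau)$. Stop with failure if its paths have more than $e^{\ell+1}MJ$ features.
2. Draw $n$ fresh labeled examples, with costs
$$c_1=\mathbf 1\{Y=0\}+\beta_{\tau+1}\mathbf 1\{h_\tau(X)=0\},\qquad c_0=K\mathbf 1\{Y=1\}+\beta_{\tau+1}\mathbf 1\{h_\tau(X)=1\}.$$
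3. By linear programming, find $\hat P\in\mathcal V(h_\tau)$ minimizing the sample mean of
$$\phi(P)=c_1P(X)_++c_0(1-P(X))_+. \tag{2}$$
4. Among the classifiers $h=\mathbf 1\{\hat P>\theta\}$, let $h_{\tau+1}$ minimize the sample mean of $c_1h+c_0(1-h)$.

Return $\hat h=h_S$.

## 3. Theoretical Analysis

This section states the main bound, its consequences for noisy labels, and the lower bound. The proofs are in Appendices B–E.

### 3.1. Relative Excess Risk Bound

**Assumption 3.1.** For a known $\Lambda\ge1$, $\Lambda^{-1}\mu\le\rho_{\mathcal X}\le\Lambda\mu$.

Independent inputs have $\Lambda=1$. The marginals are unknown and arbitrary.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let the law of $Y$ given $X$ be arbitrary. Let $K\ge1$, $\kappa,\varepsilon\in(0,1/2)$ and $q=\Lambda\log(K/\varepsilon)/\kappa$. RAR uses $(pD)^{q^{O(1)}}$ samples and time, and $\hat h$ can be evaluated within the same bound. With probability at least $1-\varepsilon$,*

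$$\mathcal R_K(\hat h)-\mathcal R_K(g)\le\kappa\,d(\hat h,g)+\varepsilon\qquad\text{for all }g\in\mathcal G. \tag{3}$$

The disagreement in (3) is not multiplied by $K$. The class weight affects only the cost, through $\log K$. This comes from the asymmetry of the following approximation theorem.

**Theorem 3.3.** *Fix any classifier $h$ and parameters as in (1). With probability at least $1-2e^{-\ell}$, the paths have at most $e^{\ell+1}MJ$ features, and for every $g\in\mathcal G$ there is $P\in\mathcal V(h)$ with $\|P\|_{L^2(\mu)}\le10$ and*

$$\mathbb E_\mu(g-P)_+\le17e^{-\ell},\qquad \mathbb E_\mu(P-g)_+\le\frac{51\sqrt\ell}{k}\,\mu(h\ne g)+15me^{-\ell}.$$

**Corollary 3.4.** *On the event (3),*

$$\mathcal R_K(\hat h)\le(1+4\kappa)\min_{g\in\mathcal G}\mathcal R_K(g)+2\varepsilon .$$

*If $\pi=\mathbb P(Y=1)\in(0,1/2]$ and $K=(1-\pi)/\pi$, the same inequality holds for the balanced error $(e_0+e_1)/2$, where $e_y(h)=\mathbb P(h(X)\ne y\mid Y=y)$.*

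### 3.2. Recovery under Specific Noise Assumptions

When many labels are flipped, the optimal risk is large, and a multiplicative approximation can miss a rare class entirely. Inequality (3) still identifies that class.

**Assumption 3.5.** Let $\eta(x)=\mathbb P(Y=1\mid X=x)$. There are $g^*\in\mathcal G$ and an outlier set of probability at most $\zeta$, outside of which

$$\eta(x)\ge\frac{1+2\kappa}{K+1}\ \text{ if }g^*(x)=1,\qquad \eta(x)\le\frac{1-2\kappa}{K+1}\ \text{ if }g^*(x)=0.$$

For $K=1$, each label is flipped with an input-dependent probability of at most $1/2-\kappa$, and labels on the outlier set are arbitrary. Large $K$ covers positive labels that are rare even within the positive class.

**Corollary 3.6.** *Under Assumption 3.5, on the event (3),*

$$d(\hat h,g^*)\le\frac{(K+1)\zeta+\varepsilon}{\kappa}.$$

**Remark 3.7.** Suppose both classes of $g^*$ have mass at least $\pi$, and run RAR with accuracy $\kappa\pi\varepsilon$. Its error rate on each true class is then at most $\varepsilon+(K+1)\zeta/(\kappa\pi)$. For fixed $K,\kappa,\Lambda$, it therefore tolerates flips at a constant rate together with outliers amounting to a small constant fraction of the rare class. The exponent is polylogarithmic in $1/(\pi\varepsilon)$.

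### 3.3. A Lower Bound

A statistical query of tolerance $\vartheta$ returns the mean of a $[-1,1]$-valued function of $(X,Y)$ to within $\vartheta$. Part (i) below is a Boolean analogue of the Gaussian lower bound of Diakonikolas et al. (2022).

**Theorem 3.8.** *Let $s\ge17$, $p\ge2s$, $\pi=2^{-s}$ and $\vartheta=(s/p)^{s/12}$. There is a family of distributions with $X$ uniform on $\{\pm1\}^p$ that has the following properties. In each member, the labels come from an $s$-sparse $g^*\in\mathcal G$ of mass $\pi$ and are flipped with probability at most $5/16$.*

*(i) Any algorithm making at most $1/(4\vartheta)$ queries of tolerance $\vartheta$ fails, on some member and with probability at least $1/2$, to achieve $d(h,g^*)<\pi/2$.*

*(ii) For the population two-level tilted logistic risk with both tilts positive, no additive score improves on the best constant score.*

By Corollary 3.6, inequality (3) with $K=1$, $\kappa=1/6$ and $\varepsilon=\pi/13$ solves this problem. For $p\ge s^2$, achieving (3) therefore has statistical query cost $p^{\Omega(\log(1/\varepsilon))}$.

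## 4. Extensions: Multi-objective Learning, Continuous Inputs and Regression

With the zero-one loss, the population multi-objective risk of Wang et al. (2023) is

$$\mathcal J_{t,\gamma}(e_0,e_1)=\frac1t\log\Big(\frac12\sum_{y=0}^1\big(1+(e^\gamma-1)e_y\big)^{t/\gamma}\Big),\qquad t,\gamma\ne0 .$$

It is nondecreasing in both error rates for all signs of the tilts. Arguments above one are truncated to one.

**Corollary 4.1.** *Let Assumption 3.1 hold, and let both labels have probability at least a known $\pi>0$. In time $(pD)^{\mathrm{poly}(\Lambda\log(1/(\pi\varepsilon))/\kappa)}$, one can construct a list of randomized classifiers with the following properties, with probability at least $1-\varepsilon$. For every $g\in\mathcal G$, some member $h$ satisfies*

$$e_y(h)\le(1+7\kappa)e_y(g)+4\varepsilon,\qquad y=0,1.$$

*For every $(t,\gamma)$, a member $h$ chosen on a validation sample satisfies*

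$$\mathcal J_{t,\gamma}(e_0(h),e_1(h))\le\min_{g\in\mathcal G}\mathcal J_{t,\gamma}\big((1+7\kappa)e_0(g)+6\varepsilon,\ (1+7\kappa)e_1(g)+6\varepsilon\big).$$

**Corollary 4.2.** *Let $X\in\mathbb R^p$ satisfy Assumption 3.1. Restrict $\mathcal G$ to components with at most $\nu$ monotone pieces. Then (3) can be achieved with probability at least $1-\varepsilon$ at cost $(2p\nu)^{q^{O(1)}}$.*

This covers polynomial and spline components. With $\nu=1$, it covers halfspaces under every product distribution, with no moment or margin condition.

**Corollary 4.3.** *Let $X\in[D]^p$ satisfy Assumption 3.1, and let $Y\in[0,1]$. At cost $(pD)^{\mathrm{poly}(\Lambda\log(1/\varepsilon)/\kappa)}$, one can construct $\hat y$ such that, with probability at least $1-\varepsilon$,*

$$\mathbb E|\hat y(X)-Y|\le(1+4\kappa)\inf_{u,f}\mathbb E|u(f(X))-Y|+6\varepsilon .$$

*The infimum is over additive $f$ and nondecreasing links $u:\mathbb R\to[0,1]$.*

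## 5. Conclusion

Under product designs, one quasi-polynomial algorithm competes with all additive classifiers for arbitrary labels and class weights. Its excess risk is a small fraction of its disagreement with each comparator, up to $\varepsilon$. It remains open to determine the optimal power of $\log(1/\varepsilon)$, to obtain the same guarantee with an additive output, and to reduce the sample size under sparsity.

# Appendix

## A. Notations

| Notation | Description |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | inner product and norm of $L^2(\mu)$ |
| $z_+$ | $\max\{z,0\}$ |
| $a_{-b}$ | the vector $a$ without coordinate $b$ |
| $H$, $G$ | the tables $u\mapsto h(Z[u])$ and $u\mapsto g(Z[u])$ |
| $v_Q$ | the mean of $H$ on the box $Q$ |

## B. Proof of Theorem 3.3

**Proof sketch:** An additive classifier gives a table $G$ that is monotone once each side is sorted. The influence of a side on a monotone table is visible in its one-dimensional marginal. On a flat leaf, the marginals of $H$ are nearly constant, so any influence on $G$ must come from entries where $G\ne H$. Hence $G$ is well approximated by an average of functions that each ignore one side (Lemma B.2). Such averages lie close to the leading eigenspaces of the operator defined by one move (Lemma B.3). Random paths approximate the elements of those eigenspaces.

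**Lemma B.1.** *For every table $H$,*

$$\sum_{Q\text{ a non-flat leaf}}\frac{|Q|}{N^m}\,v_Q(1-v_Q)\le e^{-\ell},\qquad \sum_{Q\text{ a non-wide leaf}}\frac{|Q|}{N^m}\le e^{-\ell}.$$

*Proof.* Consider a split of a box with mean $v$. Since the box is not flat, $0<v<1$. Let $P_y$ be the law of the child containing a uniform entry, conditional on $H=y$. Then

$$\mathrm{TV}(P_0,P_1)=\frac{\mathbb E|H_b-v|}{2v(1-v)}>\frac1{2m^2}.$$

The size-weighted mean of $\sqrt{v_Q(1-v_Q)}$ over the two children equals

$$\sqrt{v(1-v)}\sum_Q\sqrt{P_0(Q)P_1(Q)}\le\sqrt{v(1-v)}\sqrt{1-\mathrm{TV}(P_0,P_1)^2}\le\Big(1-\frac1{8m^4}\Big)\sqrt{v(1-v)}.$$

Every non-flat leaf has depth $\Delta=8\ell m^4$. Iterating, and using $z\le\sqrt z$ on $[0,1]$, gives the first bound. For the second, there are at most $2^\Delta$ leaves, and each non-wide leaf has relative size at most $e^{2\ell}/N$. □

**Lemma B.2.** *Let $Q$ be a box with its uniform measure, and let $G,H:Q\to\{0,1\}$. Suppose $G$ is nondecreasing for some ordering of each side. Put*

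$$\alpha=\mathbb P(G\ne H),\qquad \iota=e^{-\ell}+v_Q(1-v_Q)\mathbf 1\{Q\text{ is not flat}\}.$$

*There are $\Phi_1,\dots,\Phi_m:Q\to[0,9]$, with $\Phi_b$ depending only on $a_{-b}$, whose average $F$ satisfies*

$$\mathbb E(G-F)_+\le2e^{-\ell},\qquad \mathbb E(F-G)_+\le\frac{51\sqrt\ell}{k}\,\alpha+7m\iota .$$

*Proof.* Write each $a_b$ as a nondecreasing function of $U_b$, where $U_1,\dots,U_m$ are independent and uniform on $(0,1)$. It suffices to construct $\Phi_b$ as a function of $U_{-b}$. Its conditional expectation given $a$ then depends only on $a_{-b}$, and Jensen's inequality preserves both bounds.

*Step 1: bounding the influences.* For $s\in\{1/2,k^{-4}\}$, put

$$\xi_b=\mathbf 1\{U_b>1-s\},\qquad \delta_b(s)=\mathbb E[G\mid\xi_b=1]-\mathbb EG\ge0,\qquad \Xi=\sum_b(\xi_b-s).$$

Then $s\sum_b\delta_b(s)=\mathbb E[G\,\Xi]$. Since $ms\ge k^2\ge3\ell$, the Chernoff bound gives $\mathbb P(|\Xi|>\sqrt{3ms\ell})\le2e^{-\ell}$. As $|\Xi|\le m$,

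$$\mathbb E[(G-H)\Xi]\le\alpha\sqrt{3ms\ell}+2me^{-\ell}.$$

Let $v=v_Q$ and $\sigma=\operatorname{Var}G+\alpha$, so that $v(1-v)\le\sigma$. We have

$$\mathbb E[H(\xi_b-s)]=\mathbb E[(H_b-v)(\xi_b-s)]\le\mathbb E|H_b-v|.$$

The last quantity is at most $\sigma/m^2$ on a flat box, and at most $2v(1-v)$ on any box. Therefore

$$s\sum_b\delta_b(s)\le\alpha\sqrt{3ms\ell}+2m\iota+\sigma/m. \tag{4}$$

First take $s=1/2$. For fixed $U_{-b}$, the function $G$ is a threshold in $U_b$, with some mean $z$. Its variance is at most $\min\{z,1-z\}$, which is its mean on the upper half minus $z$. The Efron–Stein inequality thus gives $\operatorname{Var}G\le\sum_b\delta_b(1/2)$. By (4),

$$\sigma\le\alpha(1+\sqrt{6m\ell})+4m\iota+2\sigma/m.$$

Since $m\ge64$, it follows that

$$\sigma\le3\alpha\sqrt{m\ell}+5m\iota. \tag{5}$$

From now on take $s=k^{-4}$, and let $\bar\delta$ be the average of the $\delta_b(s)$. Dividing (4) by $ms=k^2$ and using (5),

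$$\bar\delta\le\frac{\alpha\sqrt{3\ell}}k+2k^4\iota+\frac\sigma{k^8}\le\frac{2\alpha\sqrt\ell}k+m\iota. \tag{6}$$

*Step 2: approximating from above.* Let $\Psi_b=\mathbb E[G\mid U_{-b},\xi_b=1]$. This is a nondecreasing function of $U_{-b}$ with mean $\mathbb EG+\delta_b(s)$. It is at least $G$ wherever $\xi_b=0$. Define

$$A_b=\begin{cases}\xi_bG,&\mathbb EG\le1/2,\\ \xi_b(1-\Psi_b),&\mathbb EG>1/2.\end{cases}$$

In both cases $G\le\Psi_b+A_b$ everywhere. Since $\min\{\mathbb EG,1-\mathbb EG\}\le2\operatorname{Var}G$,

$$\mathbb EA_b\le2s\sigma+s\delta_b(s). \tag{7}$$

Let $\mathbb E_c$ denote averaging over $U_c$, and let $c\ne b$. In the first case $A_b$ is nondecreasing in $U_c$, so $\mathbb E_cA_b\ge A_b/2$ wherever $U_c<1/2$. In the second case it is nonincreasing, and the same inequality holds wherever $U_c>1/2$.

Let $\Omega$ be the event that each half of $(0,1)$ contains at least $m/4+1$ of the $U_c$. Hoeffding's inequality gives $\mathbb P(\Omega^c)\le2e^{-m/10}\le2e^{-\ell}$. On $\Omega$, we have $\frac8m\sum_c\mathbb E_cA_b\ge A_b$ for every $b$. Set

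$$\Phi_c=\Psi_c+\frac8m\sum_b\mathbb E_cA_b .$$

This function takes values in $[0,9]$ and does not depend on $U_c$. The average $F$ is nonnegative, and $F\ge G$ on $\Omega$. This proves the first bound. By (5)–(7) and $s\le1/16$,

$$\mathbb E(F-G)\le(1+8s)\bar\delta+16s\sigma\le\frac{51\alpha\sqrt\ell}k+6.5\,m\iota .$$

Adding $\mathbb E(G-F)_+\le2e^{-\ell}\le m\iota/2$ proves the second. □

Define an operator on $L^2(\mu)$ by $(T\psi)(x)=\mathbb E_\omega[w(x,\omega)\psi(x')]$.

**Lemma B.3.** *For each $g\in\mathcal G$, there is $\psi$ with $\|\psi\|\le9e^{2\ell r}$ and $\|T^r\psi\|\le9$ such that*

$$\mathbb E_\mu(g-T^r\psi)_+\le16e^{-\ell},\qquad \mathbb E_\mu(T^r\psi-g)_+\le\frac{51\sqrt\ell}k\,\mu(h\ne g)+(14m+13)e^{-\ell}.$$

*Proof.* Apply a random move to $X\sim\mu$, and write $B$ for its list of blocks. Because $\mu$ is a product measure, the overwritten array $Z$ has law $\mu^N$ and is independent of $(B,a,b,i)$. We may therefore draw $B$ and $Z$ first, build the tree, draw $a$ uniformly, and set $X=Z[a]$.

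*Step 1: the operator.* In this representation,

$$\langle\varphi,T\psi\rangle=\mathbb E_{B,Z,b}\ \frac1{N^m}\sum_{Q\text{ wide}}\frac1{|Q_b|}\sum_{\substack{a,a'\in Q\\ a_{-b}=a'_{-b},\ a_b\ne a'_b}}\varphi(Z[a])\,\psi(Z[a']).$$

Hence $T$ is self-adjoint. Let $Q$ be the leaf containing $a$, and put $W=(B,Z,b,Q,a_{-b})$. Given $W$, the index $a_b$ is uniform on $Q_b$. Separating the diagonal terms gives

$$\mathbb E\big[\mathbf 1_{\{Q\text{ wide}\}}\mathbb E[\varphi(X)\mid W]^2\big]=\langle\varphi,T\varphi\rangle+\mathbb E\Big[\mathbf 1_{\{Q\text{ wide}\}}\frac{\varphi(X)^2}{|Q_b|}\Big]\le\langle\varphi,T\varphi\rangle+e^{-2\ell}\|\varphi\|^2. \tag{8}$$

*Step 2: the approximant.* Let $g=\mathbf 1\{\sum_jf_j>0\}$. On side $c$, order the rows by the value of $\sum_{j\in B_c}f_j$. The table $G$ is nondecreasing in these orders, so Lemma B.2 applies on every leaf.

Define $\Phi(W)$ to be the resulting $\Phi_b(a_{-b})$ when $Q$ is wide, and zero otherwise. Let $\bar F(x)=\mathbb E[\Phi(W)\mid X=x]$, which lies in $[0,9]$.

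Averaged over arrays and leaves, $\alpha$ has mean $\mu(h\ne g)$. By Lemma B.1, $\iota$ has mean at most $2e^{-\ell}$, and non-wide leaves have probability at most $e^{-\ell}$. Jensen's inequality now gives

$$\mathbb E_\mu(g-\bar F)_+\le3e^{-\ell},\qquad \mathbb E_\mu(\bar F-g)_+\le\frac{51\sqrt\ell}k\,\mu(h\ne g)+14me^{-\ell}. \tag{9}$$

*Step 3: removing small eigenvalues.* Let $\varphi$ be the projection of $\bar F$ onto the eigenspaces of $T$ with eigenvalues at most $e^{-2\ell}$. By Cauchy–Schwarz and (8),

$$\|\varphi\|^2=\langle\bar F,\varphi\rangle=\mathbb E\big[\Phi(W)\,\mathbb E[\varphi(X)\mid W]\big]\le9\sqrt2\,e^{-\ell}\|\varphi\|.$$

Thus $\|\varphi\|\le13e^{-\ell}$. The remainder $\bar F-\varphi$ has norm at most $9$ and involves only eigenvalues above $e^{-2\ell}$. It therefore equals $T^r\psi$ for some $\psi$ with $\|\psi\|\le9e^{2\ell r}$. Combining this with (9) proves the lemma. □

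**Proof of Theorem 3.3.** Fix $g$, and take $\psi$ from Lemma B.3. A random path defines the function

$$P_{\mathrm{path}}(x)=\psi(x_r)\prod_{j=1}^rw(x_{j-1},\omega_j),$$

whose expectation is $T^r\psi(x)$. For a fixed path, $x_r$ depends on $x$ only through $x_I$. Hence $P_{\mathrm{path}}$ lies in the span of that path's features.

If $x\sim\mu$ is independent of the path, then $x_r\sim\mu$. Since $0\le w\le N$, we obtain $\mathbb E\|P_{\mathrm{path}}\|^2\le N^{2r}\|\psi\|^2$. By (1), the average $P$ over a batch of $M$ paths satisfies

$$\mathbb E\|P-T^r\psi\|^2\le81N^{2r}e^{4\ell r}/M\le e^{-2\ell}/2.$$

With probability at least $1/2$, therefore, $\|P-T^r\psi\|\le e^{-\ell}$. In that case $P$ has all the stated properties. All $J$ batches fail with probability at most $2^{-J}$.

The class $\mathcal G$ has VC dimension at most $pD$, so Sauer's lemma gives $|\mathcal G|\le(D^p+1)^{pD}\le2^{(pD)^2}$. A union bound over $\mathcal G$ leaves failure probability at most $e^{-\ell}$.

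Finally, coordinates belong to $I$ independently, each with probability $(1-1/m)^r\le1/(pD)$. Thus $\mathbb ED^{|I|}\le(1+1/p)^p\le e$. By Markov's inequality, the number of features exceeds $e^{\ell+1}MJ$ with probability at most $e^{-\ell}$. □

## C. Proof of Theorem 3.2

**Proof sketch:** Each round competes with every $g$ up to a small multiple of $d(h_\tau,g)$. For nearby $g$, this halves the remaining error. For distant $g$, the remaining error is absorbed by a slight increase in the penalty.

Put $\kappa_0=\kappa/(2S)$ and $\varepsilon_0=\varepsilon/(4S)$. Let $\ell$ be the least positive integer for which

$$k=\lceil102\Lambda^2\sqrt\ell/\kappa_0\rceil\quad\text{satisfies}\quad(30k^6+34K)\Lambda e^{-\ell}\le\varepsilon_0. \tag{10}$$

Then $\ell=O(\log(K\Lambda/(\kappa\varepsilon)))$. Take $n=\lceil CK^2\Lambda e^{\ell}MJ/\varepsilon_0^3\rceil$, with $C$ a sufficiently large absolute constant.

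**Lemma C.1.** *In round $\tau$, let $\mathcal L(h)=\mathcal R_K(h)+\beta_{\tau+1}d(h,h_\tau)$. Given the earlier rounds, with probability at least $1-2\varepsilon_0$ the round does not fail and*

$$\mathcal L(h_{\tau+1})\le\mathcal R_K(h_\tau)+\varepsilon_0, \tag{11}$$

$$\mathcal L(h_{\tau+1})\le\mathcal L(g)+\kappa_0\,d(h_\tau,g)+2\varepsilon_0\qquad\text{for all }g\in\mathcal G. \tag{12}$$

*Proof.* Condition on a space $\mathcal V(h_\tau)$ satisfying Theorem 3.3, and fix approximants $P_g$. This excludes probability at most $2e^{-\ell}\le\varepsilon_0$. Note that $\mathcal L(h)=\mathbb E[c_1h+c_0(1-h)]$, with $c_1\le2$ and $c_0\le2K$.

Let $P^\circ$ minimize $\mathbb E\phi(P)$ among $h_\tau$ and the finitely many $P_g$. Since $\|P^\circ\|\le10$, we have $\mathbb E\phi(P^\circ)^2\le484K^2\Lambda$. By Chebyshev's inequality, its sample mean is at most $\mathbb E\phi(P^\circ)+\varepsilon_0/2$, except with probability $\varepsilon_0/2$.

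For $\theta$ uniform on $(0,1)$, the expected cost of $\mathbf 1\{\hat P>\theta\}$ on any example is at most $\phi(\hat P)$. The sample cost of $h_{\tau+1}$ is therefore at most the sample mean of $\phi(P^\circ)$.

Thresholds of elements of $\mathcal V(h_\tau)$ have VC dimension at most $\dim\mathcal V(h_\tau)+1$. Apply the VC inequality on each of the four events determined by $(Y,h_\tau(X))$, where the costs are constant. Except with probability $\varepsilon_0/2$, all their sample costs are within $\varepsilon_0/2$ of $\mathcal L$. Hence

$$\mathcal L(h_{\tau+1})\le\mathbb E\phi(P^\circ)+\varepsilon_0 .$$

Since $\mathbb E\phi(h_\tau)=\mathcal R_K(h_\tau)$, this gives (11). For (12), Assumption 3.1 and Theorem 3.3 yield

$$\begin{aligned}\mathbb E\phi(P_g)&\le\mathcal L(g)+2\Lambda\,\mathbb E_\mu(P_g-g)_++2K\Lambda\,\mathbb E_\mu(g-P_g)_+\\&\le\mathcal L(g)+\frac{102\Lambda^2\sqrt\ell}k\,d(h_\tau,g)+(30m+34K)\Lambda e^{-\ell}.\end{aligned}$$

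Now use (10). □

**Proof of Theorem 3.2.** Lemma C.1 holds in all rounds with probability at least $1-\varepsilon$. On that event we show by induction that, for all $g\in\mathcal G$,

$$\mathcal R_K(h_\tau)-\mathcal R_K(g)\le\beta_\tau d(h_\tau,g)+2^{-\tau}+2\tau\varepsilon_0. \tag{13}$$

For $\tau=0$, this follows from $\mathcal R_K(h_0)\le1$. For the inductive step, note that $\beta_{\tau+1}=\beta_\tau+2\kappa_0$, and consider two cases.

If $2\kappa_0d(h_\tau,g)\ge2^{-\tau}$, then (13) gives $\mathcal R_K(h_\tau)\le\mathcal L(g)+2\tau\varepsilon_0$. By (11),

$$\mathcal L(h_{\tau+1})\le\mathcal L(g)+(2\tau+1)\varepsilon_0.$$

Otherwise, (12) gives

$$\mathcal L(h_{\tau+1})\le\mathcal L(g)+2^{-\tau-1}+2\varepsilon_0.$$

In either case, the triangle inequality $d(g,h_\tau)-d(h_{\tau+1},h_\tau)\le d(h_{\tau+1},g)$ yields (13) for $\tau+1$. At $\tau=S$ we have $\beta_S=\kappa$ and $2^{-S}+2S\varepsilon_0\le\varepsilon$. This proves (3).

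It remains to bound the cost. The quantities $S,\ell,m,\Delta$ and $\log N$ are at most $q^{O(1)}$, and $r\le q^{O(1)}\log(pD)$. Thus $N^m$, $M$, $J$, $n$ and the number of features are all at most $(pD)^{q^{O(1)}}$. Feature values are rationals with $O(r\log N)$ bits, so the linear programs are solvable within a bound of the same form.

Evaluating one feature requires $r$ tables with $N^m$ entries each. Hence one evaluation of $h_{\tau+1}$ uses at most $\Gamma=(pD)^{q^{O(1)}}$ evaluations of $h_\tau$ and $\Gamma$ other operations. The total cost is $\Gamma^{O(S)}=(pD)^{q^{O(1)}}$. □

## D. Proof of Theorem 3.8

For $A\subset[p]$ with $|A|=s$, let $g_A(x)=\mathbf 1\{x_j=1\text{ for all }j\in A\}$. Write $\chi_I(x)=\prod_{j\in I}x_j$, so that $g_A=2^{-s}\sum_{I\subset A}\chi_I$. Define

$$u_A=2^{-s}\sum_{I\subset A,\ |I|>s/4}\chi_I,\qquad \eta_A=\frac14+\frac{u_A}2 .$$

Hoeffding's inequality gives $|u_A-g_A|\le e^{-s/8}\le1/8$. Thus $\eta_A$ is a valid conditional probability, and it flips the labels of $g_A$ with probability at most $5/16$.

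(i) Let the null law have $\eta\equiv1/4$. The mean of a query $\psi$ under $\eta_A$ differs from its null mean by $\langle\varphi,u_A\rangle$, where $\varphi(x)=(\psi(x,1)-\psi(x,0))/2$. For uniform $A$, Cauchy–Schwarz and Parseval's identity give

$$\mathbb E_A\langle\varphi,u_A\rangle^2\le\sum_{|I|>s/4}\mathbb P(I\subset A)\langle\varphi,\chi_I\rangle^2\le(s/p)^{s/4}=\vartheta^3 .$$

The null answer is therefore invalid for at most a fraction $\vartheta$ of the sets $A$. Let the oracle give the null answer whenever it is valid.

Fix the algorithm's randomness. For at least three quarters of the sets $A$, it receives only null answers and returns the same $h$. Distinct classifiers $g_A$ are at distance at least $\pi$, so $d(h,g_A)<\pi/2$ for at most one $A$. The average success probability is at most $1/4+1/\binom ps\le1/2$.

(ii) Every term of $u_A$ has degree at least two, so each $X_j$ is uniform within each observed class. Write an additive score as $c+f^\circ$, where $\mathbb Ef^\circ=0$. Then $\mathbb E[f^\circ\mid Y=y]=0$ for both $y$.

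At the constant score $c$, the derivative of the two-level tilted risk in direction $f^\circ$ is a linear combination of these two conditional means. It therefore vanishes. With positive tilts and logistic loss the risk is convex, so its value at $c+f^\circ$ is at least its value at $c$. □

## E. Proofs of the Corollaries

**Corollary 3.4.** Since $K\ge1$, we have $d(\hat h,g)\le\mathcal R_K(\hat h)+\mathcal R_K(g)$. Substitute this into (3), and use $(1+\kappa)/(1-\kappa)\le1+4\kappa$. For $K=(1-\pi)/\pi$, we have $\mathcal R_K=(1-\pi)(e_0+e_1)$ and $2(1-\pi)\ge1$. □

**Corollary 3.6.** Put $b(x)=(2g^*(x)-1)((K+1)\eta(x)-1)$. Then

$$\mathcal R_K(\hat h)-\mathcal R_K(g^*)=\mathbb E[b(X)\mathbf 1\{\hat h\ne g^*\}].$$

Here $b\ge2\kappa$ outside the outlier set, and $b\ge-K$ everywhere. The excess risk is thus at least $2\kappa d(\hat h,g^*)-(K+1)\zeta$. Compare this with (3). □

**Corollary 4.1.** Run RAR for every $K=(1+\kappa)^j\le1/(\pi\varepsilon)$, $j\ge0$. Repeat with the labels exchanged, noting that $\mathcal G$ is closed under complements on a finite domain. Use accuracy $\varepsilon$ divided by twice the number of runs, and include both constant classifiers.

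For $\lambda\in[0,1]$, let $\mathcal W_\lambda=\lambda e_1+(1-\lambda)e_0$. If $\min\{\lambda,1-\lambda\}\le\varepsilon$, a constant classifier has $\mathcal W_\lambda\le\varepsilon$. Otherwise, the mistake weights $\lambda/\mathbb P(Y=1)$ and $(1-\lambda)/\mathbb P(Y=0)$ have ratio between $\pi\varepsilon$ and $1/(\pi\varepsilon)$, and the smaller weight is at most one. Some run matches their ratio within a factor $1+\kappa$. By Corollary 3.4, its output satisfies

$$\mathcal W_\lambda(\hat h)\le(1+\kappa)\big((1+4\kappa)\mathcal W_\lambda(g)+2\varepsilon\big)\le(1+7\kappa)\mathcal W_\lambda(g)+3\varepsilon .$$

By the minimax theorem, for each $g$ some mixture of the outputs has $e_y\le(1+7\kappa)e_y(g)+3\varepsilon$ for both $y$. Error pairs lie in the plane, so a mixture of two outputs suffices. Rounding its weight to a grid of mesh $\varepsilon$ adds at most $\varepsilon$. These rounded mixtures form the list.

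Finally, estimate all error rates on the list to within $\varepsilon$, with failure probability at most $\varepsilon/2$. Choose the member minimizing $\mathcal J_{t,\gamma}(\hat e_0+\varepsilon,\hat e_1+\varepsilon)$. Monotonicity of $\mathcal J_{t,\gamma}$ gives the second claim. □

**Corollary 4.2.** Put $\delta=\varepsilon/(8K\Lambda\nu p)$. Cut each axis at the values in a preliminary sample, making each sampled value a bin of its own. With $\mathrm{poly}(1/\delta)$ samples, every other bin has marginal mass at most $\delta$, except with probability $\varepsilon/2$. The binned inputs satisfy Assumption 3.1.

Fix $g$. Draw a representative of every bin of positive mass, independently, from its conditional marginal. Let $\tilde g$ evaluate $g$ at the representatives. It is an additive classifier of the binned inputs.

For $X\sim\mu$, replace the coordinates by their representatives one at a time. At each step, the other coordinates are independent of the pair being exchanged. Along any coordinate line, $g$ is constant on each of at most $2\nu$ intervals, so it is non-constant on at most $2\nu$ bins. None of these bins is a single point. Each step therefore changes $g$ with probability at most $2\nu\delta$.

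Some choice of representatives thus has $d(g,\tilde g)\le2\Lambda\nu p\delta=\varepsilon/(4K)$. Apply Theorem 3.2 to the binned inputs with accuracy $\varepsilon/2$. Replacing $\tilde g$ by $g$ in (3) costs at most $(K+\kappa)\varepsilon/(4K)\le\varepsilon/2$. □

**Corollary 4.3.** Let $D'=\lceil1/\varepsilon\rceil$. Append an independent input $\Theta$, uniform on $\{1/D',2/D',\dots,1\}$, and use the label $\mathbf 1\{Y\ge\Theta\}$. Assumption 3.1 is preserved.

Because $u$ is nondecreasing and the domain is finite, $\mathbf 1\{u(f(x))\ge\theta\}$ is an additive classifier of $(x,\theta)$. Its error is at most $\mathbb E|u(f(X))-Y|+\varepsilon$. Apply Corollary 3.4 with $K=1$, and set $\hat y(x)=\mathbb E_\Theta\hat h(x,\Theta)$. Jensen's inequality gives

$$\mathbb E|\hat y(X)-Y|\le\mathcal R_1(\hat h)+\varepsilon\le(1+4\kappa)\,\mathbb E|u(f(X))-Y|+6\varepsilon. \qquad\square$$
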